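# Size-Independent Characterization of Arbitrary Noise in Layers of Non-Clifford Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a process-tomography protocol for the noise that follows a layer of arbitrary few-qubit gates, Clifford or not. It uses independent, non-adaptive single-qubit preparations and measurements. It estimates the process fidelity, and any low-weight entry of the process matrix, to precision $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ shots, for every number of qubits $n$ and every noise channel. For noise of degree $d$ the estimator is unbiased with variance $e^{O(d)}$, so logarithmically many shots reconstruct the whole channel. Earlier bounds in this setting grow exponentially with the number of non-Clifford gates. Our constants are uniform over all gates of a given size. The result extends to constant-depth circuits of any connectivity in which all layers but one permute the computational basis up to phases. We also prove that Pauli preparations and measurements cannot achieve this with any postprocessing: for a layer of $T$ gates they need $e^{-O(d)}\binom nd$ shots.

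## I. Introduction

Quantum processors apply their gates in parallel, and crosstalk and correlated faults appear only when a whole layer runs. A useful characterization scheme should therefore probe the full layer, with a number of shots that barely grows with its size. It should rely only on trusted operations, which usually means single-qubit state preparation and measurement (SPAM). It should also accept the gates that are actually run, many of which are not Clifford.

Known methods meet these requirements in part. Direct fidelity estimation [1] has a size-independent cost for Clifford gates, but its cost is exponential in the magic of the target [2]. Recent work lowers this overhead by grouping observables [3], or avoids it for special targets by using extra resources. Bílek et al. [4] treat many single-qubit $T$ gates by routing qubits through them in sequence, and Park et al. [5] treat phase states with an $n$-qubit fan-out gate. Verification and certification protocols [6–9] handle very general targets with local measurements, but in general they only bound the fidelity.

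Our starting point is the work of Crupi, Cirac and Baccari [10]. They estimate the process matrix of low-degree noise [11] from random Pauli data, and they undo the ideal layer in classical postprocessing. Their variance bound is linear in $n$ for two-qubit Clifford layers and exponential in the number of qubits touched by non-Clifford gates. They also observe exponential growth numerically for a layer of $T$ gates.

In this work we remove both the Clifford restriction and the low-degree assumption. The change is in the distribution of the single-qubit settings. We tune it so that errors produce local outcomes that the ideal circuit never produces. An estimator that reacts only to these *forbidden outcomes* receives no variance from gates that work correctly. We prove that forbidden outcomes carry complete information about a local error, with bounds that do not deteriorate for any gate. We then combine the local estimators, on an arbitrary bounded-degree graph, into a global one of bounded variance.

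Several ingredients are borrowed. Testing one qubit against its conditional state comes from Refs. [8, 9], and the product basis of Lemma 1 from Refs. [9, 12]. Flammia and O'Donnell [13] related Pauli error estimation to lossy population recovery [14, 15], and our extrapolation step follows that line, with a polynomial of the type used in Ref. [16]. Our random clusters are similar in spirit to the decomposition of high-temperature Gibbs states in Ref. [17]. To our knowledge, the uniform expansion in forbidden outcomes (Lemmas 2 and 3), the variance bound (Lemma 4) and the resulting Theorem 1 are new.

Section II fixes the setting and states the results. Section III describes the experiment and Sec. IV the postprocessing. Section V gives lower bounds, and Sec. VI concludes. The proofs are in the appendices.

## II. Problem setting

Let $U$ be a known $n$-qubit unitary, and let $\mathcal C=\mathcal E\circ\mathcal U$ be its noisy implementation. As in Ref. [10], single-qubit SPAM is ideal and each shot uses $\mathcal C$ once. We write

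$$\mathcal E(\rho)=\sum_{\alpha,\beta\in\{0,1,2,3\}^n}\chi_{\alpha\beta}\,\sigma_\alpha\rho\,\sigma_\beta .$$

The entry $\chi_{00}$ is the process fidelity. The weight $|\alpha|$ counts the non-identity factors of $\sigma_\alpha$. The noise has *degree* $d\ge1$ if $\chi_{\alpha\beta}=0$ unless $|\alpha|,|\beta|\le d$. We assume this only where we say so.

Let $\Gamma$ be a graph on the sites $1,\dots,n$ with degree at most $\Delta$, where $\Delta\geq1$. Write $B_j(X)$ for the set of sites within distance $j$ of $X$. We use two conditions:

- **(L)** Each $U^\dagger\sigma_a^{(i)}U$ is supported on $B_1(i)$.
- **(F)** For bit strings $r,s$ we have $\langle r|U|s\rangle=\prod_jF_j(r,s)$, where $F_j$ depends only on the bits at sites in $B_1(j)$.

We call $U$ *$\Delta$-factorized* if both hold. Every layer of disjoint $k$-qubit gates is $k$-factorized. Appendix A shows that the class also contains many circuits with overlapping gates, such as $e^{iH'}e^{i\sum_jh_j\sigma_1^{(j)}}e^{iH}$ for Ising Hamiltonians $H,H'$ on any bounded-degree graph. Constants in $O(\cdot)$ depend only on $\Delta$.

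For every $\Delta$-factorized $U$, the data from a single experiment give each of the following with probability $1-\delta$ (Theorem 1 and Corollary 1).

- **Arbitrary noise.** If $\alpha$ and $\beta$ differ in $w$ positions, then $\chi_{\alpha\beta}$ is estimated to precision $\epsilon$ from
$$M=e^{O(w)}\epsilon^{-O(1)}\log(1/\delta)\tag{1}$$
shots. The case $w=0$ covers the fidelity and every Pauli error rate.
- **Low-degree noise.** Each entry takes $e^{O(d)}\epsilon^{-2}\log(1/\delta)$ shots. At fixed $d$ and $\epsilon$, reconstruction in $\ell_2$-distance takes $O(\log(n/\delta))$ shots.
- **Weak noise.** The infidelity $\mu=1-\chi_{00}$ is estimated to *relative* precision $\epsilon$ from $\epsilon^{-O(1)}\mu^{-1}\log(1/\delta)$ shots.

## III. Tomography protocol

We work in the Choi picture, where each site holds an output qubit and an input qubit. Let $|\Phi\rangle$ consist of $n$ Bell pairs, and set $|\Psi\rangle=(U\otimes\mathbb 1)|\Phi\rangle$. The vectors $|\Psi_\alpha\rangle=\sigma_\alpha|\Psi\rangle$, with $\sigma_\alpha$ acting on the outputs, form an orthonormal basis. The Choi state of $\mathcal C$ is

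$$J=\sum_{\alpha,\beta}\chi_{\alpha\beta}|\Psi_\alpha\rangle\langle\Psi_\beta| .$$

The projector onto the $|\Psi_\alpha\rangle$ with $\alpha_i=0$ is

$$Q_i=\frac14\sum_{a=0}^3\sigma_a^{(i)}\otimes\big(U^\dagger\sigma_a^{(i)}U\big)^{\mathrm T}.\tag{2}$$

By (L), it acts only on output $i$ and on the inputs in $B_1(i)$. We set $Q_X=\prod_{i\in X}Q_i$, $P_i=\mathbb 1-Q_i$ and $N=\sum_iP_i$. Thus $N|\Psi_\alpha\rangle=|\alpha|\,|\Psi_\alpha\rangle$, and $N$ counts errors.

A product state $|x\rangle$ on some of the $2n$ qubits is *forbidden* if the partial inner product $\langle x|\Psi\rangle$ vanishes. To find such states, we cut out a region in which the ideal state is pure.

A *cluster* is a nonempty set $C$ of sites that is connected when sites at distance at most $10$ are joined. Put $D=(\Delta+1)^{10}$, so that $|B_{10}(i)|\le D$. At most $D^{2\ell}$ clusters of size $\ell$ contain a given site, since each is traced by a walk of fewer than $2\ell$ steps. The *interior* of $C$ is $R=B_2(C)$, and its *shell* is $\partial=B_4(C)\setminus R$.

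Any factor $F_j$ that involves $R$ lies inside $R\cup\partial$. Hence, for every bit string $z$ on the qubits of the shell,

$$\langle z|\Psi\rangle=|\psi_z\rangle\otimes|\varphi_z\rangle ,\tag{3}$$

where $|\psi_z\rangle$ lives on the $2|R|$ interior qubits. We normalize $|\psi_z\rangle$, or set it to zero if $\langle z|\Psi\rangle=0$. For a single layer, $R$ is the support of one gate and the shell is empty.

Let $\mathcal F$ be the set of 18 qubit states with Bloch vectors $\pm e_a$ and $(\pm e_a\pm e_b)/\sqrt2$ for $a<b$. They form nine bases. The set is invariant under Pauli operators and complex conjugation. Fix a constant $\theta\in(0,1/2]$ that depends only on $\Delta$.

> **One shot.** Perform steps 1 and 2 independently for each site $i$.
>
> 1. Prepare a uniformly random $s_i\in\mathcal F$.
> 2. With probability $1/2$, select one of the nine bases uniformly. Otherwise select a *tailored* basis:
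>    - Draw $\ell\ge1$ with probability $(1-\theta)\theta^{\ell-1}$.
>    - Draw uniformly a cluster $C\ni i$ of size $\ell$, a string $z$ on its shell, and a product $y$ of states from $\mathcal F$ on all interior qubits except output $i$.
>    - Take the qubit basis that contains the direction of $\langle y|\psi_z\rangle$, and apply a uniformly random Pauli operator to it. If there is no such cluster or this vector is zero, take the computational basis.
> 3. Apply $\mathcal C$, and measure each qubit in its selected basis. Call the resulting states $r_i$.

The auxiliary choices $y$ and $z$ are independent guesses, so no feed-forward is needed. We record the product state $x=(r,\bar s)$. Its probability is $q(x)\langle x|J|x\rangle$, where $q$ is a product over qubits. Each input contributes $1/9$, and each output contributes the probability of selecting its basis. A shot is therefore a product measurement on $J$.

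For a function $g$ of the outcomes on some set of qubits, define

$$\mathrm{Op}[g]=\sum_xq(x)g(x)|x\rangle\langle x|,\qquad\text{so that}\qquad\mathbb E[g]=\mathrm{Tr}(J\,\mathrm{Op}[g]).$$

The map $\mathrm{Op}$ is linear and positive, satisfies $\mathrm{Op}[1]=\mathbb 1$, and is multiplicative on functions of disjoint sets of qubits. An expansion $A=\sum_xc_x|x\rangle\langle x|$ yields the function $g(x)=c_x/q(x)$, for which $\mathrm{Op}[g]=A$.

## IV. Classical postprocessing

The fidelity is the probability that $N=0$. We first estimate the generating function $\mathrm{Tr}(Jt^N)$ for $t$ near $1$, and then extrapolate to $t=0$.

*Local estimators.* For $0\le\lambda\le1/2$ and a set $S$ of sites, let $Z_S=\prod_{i\in S}(\mathbb 1-\lambda P_i)$. Appendix B constructs, for each cluster $C$, a real function $h_C$ of the outcomes in $B_4(C)$ such that

$$\mathrm{Op}[h_C]=\mathbb 1-Z_C,\qquad\mathrm{Op}[h_C^2]\le\lambda^2K^{2|C|}\big(\mathbb 1-Q_{B_4(C)}\big).\tag{4}$$

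Here $K\geq1$ depends only on $\Delta$. The projector in Eq. (4) says that $h_C$ fluctuates only when there is an error nearby.

*Global estimator.* For each shot, draw a set $S$ that contains each site independently with a small constant probability $p$. Split $S$ into maximal clusters, and put

$$G_\lambda=\prod_C(1-h_C).\tag{5}$$

Its mean is $\mathrm{Tr}[J(1-p\lambda)^N]$. Each error raises the second moment at order $\lambda^2$, through Eq. (4), and lowers it at order $\lambda$, through $Z_C$. For a small constant $\lambda$ the second effect dominates, and Lemma 4 gives

$$\mathbb E[G_\lambda^2]\le1\qquad\text{for every }n\text{ and every channel }\mathcal E .$$

A local modification of Eq. (5) handles the off-diagonal entries.

*Extrapolation.* We now have access to the generating function on an interval of constant length. For degree-$d$ noise it is a polynomial of degree $d$, and interpolation gives an unbiased estimator of variance $e^{O(d)}$. For arbitrary noise, $O(\log(1/\epsilon))$ values of $\lambda$ reduce the bias to $\epsilon$, at a cost polynomial in $1/\epsilon$. This gives Eq. (1).

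## V. Lower bounds

*Pauli data.* Better postprocessing of the data of Ref. [10] does help. Under (L) alone, and hence for every constant-depth circuit, it yields an unbiased fidelity estimator with variance $e^{O(d)}\binom nd$. However, this cannot be improved beyond a factor $e^{O(d)}$, even for $U=T^{\otimes n}$. Without a degree bound, the same layer needs $\exp(\Omega(n^{1/3}))$ shots (Theorem 2). Size-independence therefore requires leaving the Pauli bases.

*Precision.* For arbitrary noise, the factor $\epsilon^{-O(1)}$ in Eq. (1) cannot be replaced by $\epsilon^{-2}$ for all gate sizes. For $k$-qubit gates the exponent must be $\Omega(\log k)$, even with adaptive single-qubit measurements (Theorem 3).

## VI. Conclusion

With ideal single-qubit SPAM, the noise in any layer of bounded-size gates can be characterized entry by entry at a cost independent of the number of qubits. Neither the magic of the layer nor the strength or range of the noise prevents this.

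Three questions remain open. Our constants are very large, and a practical version would optimize the tailored bases for the gates at hand. We do not know whether condition (F) can be dropped from Theorem 1. Finally, SPAM errors make forbidden outcomes appear at a constant density, and the results of Ref. [18] for Pauli channels suggest that size-independence then fails for arbitrary noise.

## Appendix A: Circuits covered by the protocol

Call a gate *monomial* if it permutes the computational basis up to phases. Examples are all diagonal gates, CNOT, iSWAP and Toffoli. Let $U$ have depth $L$ and gates on at most $k$ qubits, and suppose that all layers but one are monomial. Treat idle qubits as identity gates. Join two sites in $\Gamma$ if they are linked by a chain of at most $L$ overlapping gates. Then $\Delta\le(kL)^L$, and (L) holds.

In the path sum for $\langle r|U|s\rangle$, at most one path is nonzero. Its wire values before the exceptional layer are fixed by $s$, and those after it by $r$. The matrix element of a gate along this path depends only on bits in $B_1(j)$, for any site $j$ of that gate. Assigning each gate to one of its sites proves (F).

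Arbitrary single-qubit gates at the two ends of the circuit can be absorbed into SPAM. This conjugates $\mathcal E$ by a known product unitary, which preserves its fidelity and degree. In this way the protocol covers two full Trotter steps of the transverse-field Ising model on any bounded-degree graph.

## Appendix B: Expansion in forbidden outcomes

Expanding an $m$-qubit operator $A$ in Pauli strings, and each string in a product eigenbasis, gives the *Pauli expansion*

$$A=\sum_xc_x|x\rangle\langle x|,\qquad\sum_x|c_x|\le8^m\|A\|.\tag{6}$$

We need a comparable expansion that uses only forbidden states.

**Lemma 1** (Refs. [9, 12]). *A traceless Hermitian operator $H$ on several qubits has zero diagonal in some orthonormal basis of product vectors.*

*Proof.* The reduction of $H$ to the first qubit is traceless, so it has zero diagonal in a basis $\{u,u'\}$ unbiased to its eigenbasis. Then $\langle u|H|u\rangle$ and $\langle u'|H|u'\rangle$ are traceless Hermitian operators on the remaining qubits. Apply induction to each. ∎

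For $u=(u_0,u_1)\in\mathbb C^2$, write $u^\perp=(-\bar u_1,\bar u_0)$. Let $\psi$ be a unit vector on $m$ qubits, and let $y$ be a product vector on qubits $2,\dots,m$. Define

$$\psi_y=\langle y|\psi\rangle\in\mathbb C^2,\qquad x(y)=\psi_y^\perp\otimes y .$$

Then $x(y)$ is a product vector orthogonal to $\psi$, and $\|x(y)\|\le1$ when $y$ is normalized.

**Lemma 2.** *Let $Q$ be a projector on a set $X$ of qubits that contains qubit 1, with $\sum_{a=0}^3\sigma_a^{(1)}Q\sigma_a^{(1)}=\mathbb 1$. Suppose that the reduced state of $\psi$ on $X$ is proportional to $Q$, and put $P=\mathbb 1-Q$. Then every Hermitian $m$-qubit operator $A=PAP$ can be written as*

$$A=\sum_{y\in\mathcal F^{m-1}}c_y\,|x(y)\rangle\langle x(y)|,\qquad c_y\in\mathbb R,\qquad\sum_y|c_y|\le K_0^m\|A\|,$$

*where $K_0$ is a universal constant.*

*Proof.* The vector $\psi_y^\perp$ is linear in each factor $y_j$, so $x(y)$ is homogeneous quadratic in each $y_j$. Hence there is a linear map $W$ on $(\mathrm{Sym}^2\mathbb C^2)^{\otimes(m-1)}$ with

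$$x(y)=W\tilde y,\qquad\tilde y=\bigotimes_jy_j^{\otimes2}.$$

*Step 1: vectors with bounded preimages.* Let $v=(\sigma_a^{(1)}\otimes\tau)\psi$, where $a\ne0$ and $\tau$ is a Pauli string on the complement of $X$. Let $y'$ run through a product eigenbasis of $\tau$, and put $\phi=\langle y'|\psi\rangle$. This vector lies in the range of $Q$.

The four projectors $\sigma_a^{(1)}Q\sigma_a^{(1)}$ sum to the identity, so they are mutually orthogonal. It follows that $\langle\phi|\sigma_a^{(1)}|\phi\rangle=0$. Apply Lemma 1 to $\mathrm{Tr}_1(\sigma_a^{(1)}|\phi\rangle\langle\phi|)$, separately for each $y'$. Together these bases give an orthonormal basis of product vectors $y$ on qubits $2,\dots,m$. Each $y$ is an eigenvector of $\tau$ and satisfies $\langle\psi_y|\sigma_a|\psi_y\rangle=0$.

In dimension two, this forces $\sigma_a\psi_y$ to equal $\psi_y^\perp$ up to a phase. Therefore

$$v=\sum_y\pm\,\sigma_a\psi_y\otimes y=\sum_y\omega_y\,x(y),\qquad|\omega_y|=1 .$$

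The corresponding $\tilde y$ are orthonormal, so $v=W\tilde v$ with $\|\tilde v\|^2=2^{m-1}$.

*Step 2: a tight frame.* Averaging over $\tau$ replaces $|\psi\rangle\langle\psi|$ by a multiple of $Q\otimes\mathbb 1$. Summing over all $n_v$ pairs $(a,\tau)$ therefore gives $\sum_v|v\rangle\langle v|=\kappa P$. Taking traces shows that $n_v/\kappa=\mathrm{Tr}P\le2^m$. Hence

$$A=W\tilde AW^\dagger,\qquad\tilde A=\kappa^{-2}\sum_{v,v'}\langle v|A|v'\rangle\,|\tilde v\rangle\langle\tilde v'|,\qquad\|\tilde A\|_1\le8^m\|A\| .$$

*Step 3: passing to $\mathcal F$.* We claim that the operators $|u\rangle\langle u|^{\otimes2}$, for $u\in\mathcal F$, span all operators on $\mathrm{Sym}^2\mathbb C^2$. Suppose that $\langle uu|O|uu\rangle$ vanishes on $\mathcal F$. On the Bloch sphere this function is a linear form plus a quadratic form. Since $\mathcal F$ is antipodally symmetric, both forms vanish on $\mathcal F$. The points $e_a$ and $(e_a+e_b)/\sqrt2$ then force all their coefficients to vanish. Taking $u\propto(1,\zeta)$ and comparing monomials in $\zeta$ and $\bar\zeta$ gives $O=0$, which proves the claim.

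So there are fixed operators $D_u$ such that $O=\sum_{u\in\mathcal F}\mathrm{Tr}(OD_u)\,|u\rangle\langle u|^{\otimes2}$ for all $O$. Using this on every factor gives $\tilde A=\sum_yc_y|\tilde y\rangle\langle\tilde y|$, with

$$\sum_y|c_y|\le\|\tilde A\|_1\Big(\sum_u\|D_u\|\Big)^{m-1}.$$

Conjugate by $W$ and take the Hermitian part. ∎

The smallest nonzero singular value of $W$ can be arbitrarily small, for instance near a non-entangling gate. Step 1 avoids inverting $W$, and this makes the bound uniform over gates.

**Lemma 3.** *If $U$ is $\Delta$-factorized, then for every cluster $C$ and every $\lambda\in[0,1/2]$ there is a real function $h_C$ of the outcomes in $B_4(C)$ that satisfies Eq. (4).*

*Proof.* Telescoping gives

$$\mathbb 1-Z_C=\lambda\sum_{i\in C}\sum_zA_i\otimes|z\rangle\langle z|,\qquad A_i=P_i\prod_{j\in C,\;j<i}(\mathbb 1-\lambda P_j).$$

Here $z$ runs over the strings on the shell. The operator $A_i$ acts on the interior and satisfies $A_i=P_iA_iP_i$ and $\|A_i\|\le1$.

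If $\langle z|\Psi\rangle=0$, expand $A_i$ by Eq. (6). Every resulting state $x\otimes z$ is forbidden.

Otherwise we apply Lemma 2 to $\psi_z$ and $Q_i$. Qubit 1 is output $i$, and $X$ consists of this qubit and the inputs in $B_1(i)$. The identity $\sum_a\sigma_a^{(i)}Q_i\sigma_a^{(i)}=\mathbb 1$ is immediate in the basis $|\Psi_\alpha\rangle$.

To check the other hypothesis, start from $|\Psi\rangle\langle\Psi|=\prod_jQ_j$ and trace out all outputs outside $\{i\}\cup\partial$. By Eq. (2), the result is proportional to $Q_iQ_\partial$. The shell is at distance at least $3$ from $i$, so $X$ is disjoint from the shell and from the support of $Q_\partial$. Thus $X$ is uncorrelated with the shell, and its state conditioned on $z$ is proportional to $Q_i$. Lemma 2 applies, and by Eq. (3) every state $x(y)\otimes z$ is forbidden.

Normalize the nonzero vectors. Since $|B_4(C)|\le D|C|$, we have written $\mathbb 1-Z_C$ as a real combination of forbidden product projectors on $B_4(C)$, with total coefficient weight at most $\lambda e^{O(|C|)}$. In each of these states, all factors lie in $\mathcal F$ except at most one. That factor lies in the tailored basis for $(i,C,z,y)$, which is selected with probability $e^{-O(|C|)}$. So each state has $q(x)\ge e^{-O(|C|)}$, and the associated function satisfies $|h_C|\le\lambda K^{|C|}$.

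It follows that $0\le\mathrm{Op}[h_C^2]\le\lambda^2K^{2|C|}\mathbb 1$. If $\alpha$ is trivial on $B_4(C)$, then $\sigma_\alpha$ commutes with every forbidden projector on $B_4(C)$, so these projectors annihilate $|\Psi_\alpha\rangle$. Hence $\mathrm{Op}[h_C^2]\,Q_{B_4(C)}=0$, which gives Eq. (4). ∎

## Appendix C: Proofs of sample complexity

### 1. Second moment

We first extend Eq. (5) to a Pauli string $\sigma_\beta$ with support $Y$. Distinct maximal clusters of $S$ have disjoint neighborhoods $B_5(C)$. Call such a cluster *marked* if $B_5(C)$ meets $Y$, and let $S_0$ be the union of the marked clusters.

Equation (6) gives a function $g_0$ of the outcomes in $Y\cup B_1(S_0)$ with $\mathrm{Op}[g_0]=\sigma_\beta Z_{S_0}$. After increasing $K$, we have $|g_0|\le K^{|Y|+|S_0|}$. For $\beta=0$ we have $g_0=1$. Define

$$G_\lambda=g_0\prod_{C\text{ unmarked}}(1-h_C),$$

and fix a constant $0<p\le1/(8K^2D^2)$. Counting clusters gives, for every site $i$,

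$$\sum_{C\ni i}(4K^2p)^{|C|}\le\sum_{\ell\ge1}2^{-\ell}=1.\tag{7}$$

**Lemma 4.** *For every state $J$ and every $0\le\lambda\le p/D$,*

$$\mathbb E[G_\lambda]=\mathrm{Tr}\big[J\sigma_\beta(1-p\lambda)^N\big],\qquad\mathbb E|G_\lambda|^2\le(K^2e^D)^{|Y|}.$$

*Proof.* For fixed $S$, the factors of $G_\lambda$ depend on disjoint sets of qubits, so $\mathrm{Op}[G_\lambda]=\sigma_\beta Z_S$. The average of $Z_S$ over $S$ is $\prod_i(\mathbb 1-p\lambda P_i)=(1-p\lambda)^N$. This proves the first claim.

For an unmarked cluster, Eq. (4) and the inequality $2Z_C-\mathbb 1\le Z_C^2$ give

$$0\le\mathrm{Op}[(1-h_C)^2]\le Z_C^2+\lambda^2K^{2|C|}\big(\mathbb 1-Q_{B_4(C)}\big).\tag{8}$$

Both sides are supported in $B_5(C)$. These regions are disjoint from each other and from the support of $g_0$, so the inequalities can be multiplied. The resulting upper bound on $\mathrm{Op}[|G_\lambda|^2]$ is diagonal in the basis $|\Psi_\alpha\rangle$. It suffices to bound each eigenvalue after averaging over $S$.

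Fix $\alpha$, let $E$ be its support, and define for every cluster

$$b_C=(4K^2)^{|C|}\Big(\lambda^2\,\mathbf 1[C\cap B_4(E)\ne\emptyset]+\mathbf 1[C\cap B_5(Y)\ne\emptyset]\Big).$$

Since $(1-\lambda)^{-2}\le4$, the eigenvalue of the right side of Eq. (8) is at most $(1-\lambda)^{2|C\cap E|}(1+b_C)$. The same expression bounds the factor $K^{2|C|}$ that a marked cluster contributes to $|g_0|^2$. The averaged eigenvalue is therefore at most $K^{2|Y|}\,\Xi$, where

$$\Xi=\mathbb E_S\Big[(1-\lambda)^{2|S\cap E|}\prod_C(1+b_C)\Big]$$

and the product runs over the maximal clusters of $S$.

Absorb the first factor into the law of $S$. This produces the normalization

$$\big[1-p+p(1-\lambda)^2\big]^{|E|}\le e^{-p\lambda|E|}$$

and a new product law, in which each site has probability at most $p$. Now expand the product over clusters. A given family of disjoint clusters is contained in $S$ with probability at most $\prod_Cp^{|C|}$. Summing over families and using Eq. (7), we obtain

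$$\Xi\le\exp\Big(-p\lambda|E|+\sum_{\text{all clusters }C}b_C\,p^{|C|}\Big)\le\exp\big((D\lambda^2-p\lambda)|E|+D|Y|\big).\tag{9}$$

For $\lambda\le p/D$ this is at most $e^{D|Y|}$. ∎

### 2. Extrapolation

**Lemma 5.** *Let $0<\xi\le1/2$. In each case below there are points $t_j\in[1-\xi,1]$ and real coefficients $a_j$ with $\sum_ja_j=1$ that have the stated properties.*

*(i) For $d\ge1$: $\sum_ja_jt_j^m=0$ for $m=1,\dots,d$, and $\|a\|_1\le(2e/\xi)^d$.*

*(ii) For $0<\epsilon\le1/2$: $|\sum_ja_jt_j^m|\le\epsilon$ for all integers $m\ge1$, and $\|a\|_1\le\epsilon^{-c}$, where $c$ depends only on $\xi$.*

*Proof.* (i) Take $t_j=1-\xi j/d$ for $0\le j\le d$, and let $a_j$ be the Lagrange weights for evaluation at $0$. Then $|a_j|\le(d/\xi)^d/(j!\,(d-j)!)$. These bounds sum to $(2d/\xi)^d/d!\le(2e/\xi)^d$.

(ii) Choose an integer $A\geq1$, depending only on $\xi$, with $2^{\sqrt{A\xi}}\ge4e^2A/\xi$. Put $\ell=\lceil\ln(2/\epsilon)\rceil$ and $\zeta=e^{-\xi/(2A\ell)}$. With $\mathsf T_{A\ell}$ the Chebyshev polynomial, define

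$$f(u)=\frac{\mathsf T_{A\ell}(u\zeta^{-\ell})}{\mathsf T_{A\ell}(\zeta^{-\ell})}\prod_{m=1}^\ell\frac{u-\zeta^m}{1-\zeta^m}=\sum_{j=0}^{2A\ell}a_ju^j,\qquad t_j=\zeta^j .$$

Then $t_j\ge e^{-\xi}\ge1-\xi$ and $\sum_ja_jt_j^m=f(\zeta^m)$. This equals $1$ for $m=0$ and vanishes for $1\le m\le\ell$.

For $m\le\ell$ we have $1-\zeta^m\ge\xi m/(4A\ell)$, so $\prod_{m\le\ell}(1-\zeta^m)\ge(\xi/(4eA))^\ell$. Since $\zeta^{-2\ell}-1\ge\xi/A$, we also have

$$\mathsf T_{A\ell}(\zeta^{-\ell})\ge\tfrac12\big(1+\sqrt{\xi/A}\big)^{A\ell}\ge\tfrac12\,2^{\ell\sqrt{A\xi}}.$$

On $[0,\zeta^\ell]$, all the numerators in $f$ have modulus at most $1$. Hence $|f|\le2e^{-\ell}\le\epsilon$ there, which covers all $m>\ell$.

Finally, the coefficients of $\mathsf T_{A\ell}$ have absolute sum at most $3^{A\ell}$. This gives $\|a\|_1\le3^{A\ell}e^{\xi\ell/2}(8eA/\xi)^\ell\le\epsilon^{-c}$. ∎

### 3. Recovery guarantees

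We use the median-of-means estimator. It estimates the mean of a variable of variance $V$ to precision $\epsilon$, with probability $1-\delta$, from $O(1+V/\epsilon^2)\log(1/\delta)$ samples. Real and imaginary parts are treated separately.

**Theorem 1.** *Let $U$ be $\Delta$-factorized, let $\mathcal E$ be any channel, and let $\epsilon,\delta\in(0,1/2]$. The protocol of Sec. III has the following guarantees, each with probability $1-\delta$ and with constants that depend only on $\Delta$.*

*(a) If $\alpha$ and $\beta$ differ in $w$ positions, then $e^{O(w)}\epsilon^{-O(1)}\log(1/\delta)$ shots estimate $\chi_{\alpha\beta}$ to precision $\epsilon$.*

*(b) If $\mathcal E$ has degree $d$, then every entry has an unbiased single-shot estimator of variance $e^{O(d)}$. Hence $e^{O(d)}\epsilon^{-2}\log(1/\delta)$ shots suffice.*

*(c) If $\mu=1-\chi_{00}>0$, then $\epsilon^{-O(1)}\mu^{-1}\log(1/\delta)$ shots estimate $\mu$ to precision $\epsilon\mu$.*

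*Proof.* The distribution of each measurement basis is invariant under Pauli operators. Relabeling the outcomes by $r\mapsto\sigma_\alpha r$ therefore produces data for the state $J'=\sigma_\alpha J\sigma_\alpha$. Since $\chi_{\alpha\beta}=\langle\Psi|J'\sigma_\alpha\sigma_\beta|\Psi\rangle$, we may assume that $\alpha=0$ and $|\beta|=w$. In (b), only entries with $|\alpha|,|\beta|\le d$ need to be estimated, so after relabeling both the degree and $w$ are at most $2d$.

Let $\xi=p^2/D$, and take $a_j,t_j$ from Lemma 5. Put $\lambda_j=(1-t_j)/p\le p/D$ and $G=\sum_ja_jG_{\lambda_j}$. By Lemma 4 and Minkowski's inequality,

$$\mathbb E[G]=\mathrm{Tr}\Big[J\sigma_\beta\sum_ja_jt_j^N\Big],\qquad\mathbb E|G|^2\le\|a\|_1^2\,e^{O(w)}.$$

The target is $\chi_{0\beta}=\mathrm{Tr}[J\sigma_\beta|\Psi\rangle\langle\Psi|]$.

(a) Use Lemma 5(ii) with precision $\epsilon/2$. Then $\sum_ja_jt_j^N$ is within $\epsilon/2$ of $|\Psi\rangle\langle\Psi|$ in operator norm, so the bias is at most $\epsilon/2$. The median of means completes the proof.

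(b) Use Lemma 5(i) with $2d$ in place of $d$. The state $J$ is supported on $N\le2d$, so $(\sum_ja_jt_j^N)J=|\Psi\rangle\langle\Psi|J$. The bias vanishes.

(c) Take $\beta=0$ and the coefficients from (a). The mean of $1-G$ is $\sum_{\alpha\ne0}\chi_{\alpha\alpha}\big(1-\sum_ja_jt_j^{|\alpha|}\big)$, which is within $\epsilon\mu/2$ of $\mu$. Since $\mathbb E[G_\lambda^2]\le1$ and $\mathbb E[G_\lambda]\ge\chi_{00}$, we have

$$\mathbb E(1-G_\lambda)^2\le2-2\,\mathbb E[G_\lambda]\le2\mu .$$

Thus $1-G=\sum_ja_j(1-G_{\lambda_j})$ has variance at most $2\mu\|a\|_1^2$. Apply the median of means with precision $\epsilon\mu/2$. ∎

**Corollary 1.** *Let $U$ be $\Delta$-factorized, let $\mathcal E$ have degree $d$, and let $n\geq2$. With probability $1-\delta$, the matrix $\chi$ is reconstructed to entrywise $\ell_2$-distance $\epsilon$ from $e^{O(d^2)}\epsilon^{-O(d)}\log(n/\delta)$ shots. Diamond distance $\epsilon$ takes $n^{O(d)}\epsilon^{-2}\log(1/\delta)$ shots.*

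*Proof.* We follow the thresholding argument of Refs. [10, 11]. At most $(4n)^{2d}$ entries can be nonzero. By Theorem 1(b) and a union bound, all of them are estimated to precision $\eta$ from $e^{O(d)}\eta^{-2}\log(n/\delta)$ shots. The diamond distance is at most the sum of the entrywise errors, so $\eta=\epsilon(4n)^{-2d}$ gives the second claim.

For the first claim, replace by zero every estimate of modulus at most $2\eta$. Each error is then at most $\min(3\eta,|\chi_{\alpha\beta}|)$. The Bohnenblust–Hille inequality of Ref. [11] states that $\sum|\chi_{\alpha\beta}|^{4d/(2d+1)}\le e^{O(d)}$ for any channel whose entries vanish when $|\alpha|+|\beta|>2d$. The squared $\ell_2$-error is therefore at most $(3\eta)^{2/(2d+1)}e^{O(d)}$. Take $\eta=\epsilon^{2d+1}e^{-O(d^2)}$. ∎

**Corollary 2.** *Let $U$ be a constant-depth circuit of diagonal gates of bounded size, with any connectivity. The fidelity of an arbitrary state $\rho$ with $U|+\rangle^{\otimes n}$ can be estimated to precision $\epsilon$, with probability $1-\delta$, from $\epsilon^{-O(1)}\log(1/\delta)$ copies and non-adaptive single-qubit POVMs.*

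*Proof.* Let $\iota$ be the isometry $|0\rangle\mapsto|00\rangle$, $|1\rangle\mapsto|11\rangle$. Then $|\Psi\rangle=\iota^{\otimes n}U|+\rangle^{\otimes n}$. The proof of Theorem 1(a) uses only that $J$ is a state, so it applies to $J=\iota^{\otimes n}\rho\,\iota^{\dagger\otimes n}$. The measurement on each site pulls back through $\iota$ to a single-qubit POVM. ∎

This covers all weighted graph states and hypergraph states of bounded degree and edge size.

*Classical cost.* For the circuits of Appendix A, everything attached to a cluster $C$ can be computed in $e^{O(|C|)}$ arithmetic operations. Choose first $\theta$ and then $p$ small enough that the sums of these costs over clusters converge, as in Eq. (7). The expected cost per shot in Theorem 1(a) is then $e^{O(w)}\cdot O(n\log(1/\epsilon))$.

## Appendix D: Proofs of the lower bounds

Throughout this appendix, a protocol must succeed with probability $2/3$.

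### 1. Pauli preparations and measurements

**Theorem 2.** *Let $1\le d\le n$.*

*(a) If $U$ satisfies (L) and $\mathcal E$ has degree $d$, then uniformly random Pauli preparations and measurements give an unbiased estimator of $\chi_{00}$ with variance $e^{O(d)}\binom nd$.*

*(b) Let $U=T^{\otimes n}$, and consider any protocol, possibly adaptive, that uses single-qubit Pauli eigenstates and single-qubit Pauli measurements. To estimate $\chi_{00}$ to precision $2^{-d-1}$ for degree-$d$ noise, it needs $\Omega\big(6^{-d}\binom nd\big)$ shots. To reach precision $1/10$ for arbitrary noise, it needs $\exp(\Omega(n^{1/3}))$ shots.*

*Proof.* (a) Build $h_C$ from the Pauli expansion of $\mathbb 1-Z_C$, whose norm is at most $\lambda|C|$. Then Eq. (4) holds with the projector replaced by $\mathbb 1$. In the proof of Lemma 4, take $\beta=0$ and replace the first indicator in $b_C$ by $1$. Equations (7) and (9) then give $\mathbb E[G_\lambda^2]\le e^{n\lambda^2}$ for all $\lambda\le1/2$. Apply Lemma 5(i) with $\xi=\frac p2\sqrt{d/n}$. The variance is at most $e^{d/4}(2e/\xi)^{2d}\le e^{O(d)}\binom nd$.

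(b) Let $\mathcal E$ apply $\sigma_3$ on the support of a random string $u\in\{0,1\}^n$ with law $\pi$, so that $\chi_{00}=\pi(0)$. The outcome on qubit $i$ depends on $u_i$ only if both the preparation and the measurement are equatorial. In that case it equals $u_i$, up to a known relabeling, flipped with probability $\gamma=\sin^2(\pi/8)$. Each shot can therefore be simulated from one sample of $u$ with independent bit flips of rate $\gamma$.

By Theorem 3 of Ref. [15], estimating $\pi(0)$ from such samples with root-mean-square error $1/4$ takes $\exp(\Omega(n^{1/3}))$ samples, for any fixed $\gamma\in(0,1/2)$. The median of a constant number of runs at precision $1/10$, clipped to $[0,1]$, achieves that error. This proves the claim for arbitrary noise.

For degree $d$, draw a uniform set $X$ of $d$ sites. Let $\pi_+$ and $\pi_-$ be the laws of a uniform subset of $X$ of even and odd size, respectively. Then $\pi_+(0)=2^{1-d}$ and $\pi_-(0)=0$, so the protocol distinguishes them.

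Let $p_\pm$ be the laws of the flipped strings, and let $p_0$ be the law for $u=0$. Let $L_i$ be the likelihood ratio of $u_i=1$ against $u_i=0$. Then

$$\frac{p_+-p_-}{p_0}=2^{1-d}\,\mathbb E_X\prod_{i\in X}(1-L_i).$$

Under $p_0$, the variables $1-L_i$ are independent and centered, with variance $(1-2\gamma)^2/(\gamma(1-\gamma))=4$. Products over distinct sets $X$ are orthogonal, so $\sum(p_+-p_-)^2/p_0=4/\binom nd$.

Moreover $L_i\ge\tan^2(\pi/8)>1/6$, so $p_-\ge6^{-d}p_0$. The relative entropy per sample is at most $\sum(p_+-p_-)^2/p_-\le4\cdot6^d/\binom nd$. Pinsker's inequality gives the claim. ∎

### 2. Dependence on the precision

**Theorem 3.** *For every sufficiently large $k$ there are a $k$-qubit gate $V$ and an exponent $c_k=\Omega(\log k)$ with the following property. Let $m\geq1$, $U=V^{\otimes m}$ and $\epsilon=\frac1225^{-m}$. Any protocol with product inputs and adaptive single-qubit measurements that estimates $\chi_{00}$ to precision $\epsilon$ for all Pauli channels needs $\Omega(\epsilon^{-c_k})$ shots, with an implied constant depending only on $k$.*

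*Proof.* The qubit map $\Theta(\rho)=\frac12\big(\sum_{a\ne0}\sigma_a\rho\sigma_a-\rho\big)$ is self-adjoint and sends each pure state to the orthogonal one. Let $\mathcal D$ be the completely depolarizing channel on $k$ qubits, and put

$$\mathcal L=\binom k2^{-1}\sum_{i<j}\Theta_i\Theta_j-\mathcal D=\sum_\alpha\nu_\alpha\,\sigma_\alpha(\cdot)\sigma_\alpha .$$

Then $\sum_\alpha\nu_\alpha=0$, $\|\nu\|_1\le5$ and $\nu_0=\frac14-4^{-k}\ge\frac15$. For product states $r$ and $s$,

$$f(r,s):=2^k\langle r|\mathcal L(V|s\rangle\langle s|V^\dagger)|r\rangle=2^k\binom k2^{-1}\langle s|V^\dagger\Pi_rV|s\rangle-1 .$$

Here $\Pi_r$ projects onto the $\binom k2$ orthogonal states obtained by flipping two factors of $r$.

For a Haar-random unit vector and a projector of rank $t$, the expectation value deviates from its mean by a relative amount $\eta\in(0,1)$ with probability at most $2e^{-\Omega(t\eta^2)}$ [19]. Take a $(1/k)$-net of the Bloch sphere with $O(k^2)$ points. A union bound over the $k^{O(k)}$ products of net states gives a unitary $V$ with $|f|=O(\sqrt{(\log k)/k})$ on all of them.

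The convex hull of the net contains the ball of radius $1-1/k$. Every qubit projector is therefore a real combination of net projectors with total weight at most $(k+1)/(k-1)$. Since $f$ is multilinear in the $2k$ projectors, $|f|\le\eta=O(\sqrt{(\log k)/k})$ for all product states $r,s$.

Write $\nu^{\otimes m}=\frac12\|\nu\|_1^m(\pi_+-\pi_-)$, where $\pi_\pm$ are probability distributions with disjoint supports. The fidelities of the two corresponding Pauli channels differ by at least $2\cdot25^{-m}$, so the protocol distinguishes them.

An adaptive single-qubit measurement can be refined to one with elements $q_r|r\rangle\langle r|$, where each $r$ is a product state and $\sum_rq_r=2^{km}$. For any product input, the two outcome distributions are then within total variation distance $(\eta/\|\nu\|_1)^m\le(5\eta)^m$. These distances add at most linearly over shots, also for adaptive choices. Hence at least $\frac13(5\eta)^{-m}$ shots are needed. The claim follows with $c_k=\ln(1/(5\eta))/\ln25$. ∎
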